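\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Nuc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\MR}{\mathfrak{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bandit Convex Optimization with Sparse and Low-rank Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional gradient methods are valued for their sparse or low-rank iterates. Their bandit versions lose this property, because they explore with a dense perturbation. We study bandit convex optimization when every played point must be a convex combination of $k$ extreme points of the feasible set. With subgradient feedback this restriction adds only $T/\sqrt{k}$ to the regret over $T$ rounds. With bandit feedback we show that the standard domains fall into two classes. On the $\ell_1$ ball in $\reals^n$ and on the nuclear norm ball of $d\times d$ matrices, we give efficient algorithms that reach the optimal $O(T/\sqrt k)$ regret after $\tilde O(k^3n)$ and $\tilde O(k^3d^3)$ rounds, respectively. They explore by \emph{subtracting} a few random extreme points. On the simplex and on the spectrahedron, where this is infeasible, we determine the minimax regret up to constants for $k\le\sqrt n$ and $k\le d/2$. There, average regret $\epsilon$ takes $n^{\Theta(1/\epsilon^2)}$ and $e^{\Theta(d/\epsilon^2)}$ rounds.
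\end{abstract}

\section{INTRODUCTION}

The conditional gradient method has two well-known advantages. It avoids projections, and it builds its iterates from few extreme points, so that they are sparse vectors or low-rank matrices \cite{Clarkson10,Jaggi13}. Hazan and Kale \cite{Hazan12} stressed both when they brought the method to online learning. The second matters when each decision has to be deployed, say as a portfolio with few assets or as a matrix stored in factored form.

Chen, Zhang and Karbasi \cite{Chen19} carried the first advantage over to \emph{bandit convex optimization} (BCO). Garber and Kretzu \cite{GK20} then obtained $O(T^{3/4})$ expected regret with $O(T)$ linear optimization steps, the same rate as with full information. Neither algorithm retains the second advantage. Following \cite{Flaxman05}, both compute a conditional gradient iterate $x$ and then play $x+\delta u$, where $u$ is uniform on the sphere. However sparse $x$ is, the played vector has full support, and the played matrix has full rank.

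We ask whether this is necessary: \emph{can a learner that sees only loss values keep all of its plays sparse?} The obvious fix, sparsifying $x+\delta u$ by sampling $k$ extreme points, does not preserve the analysis. It may change a nonsmooth loss by $1/\sqrt k$, and the gradient estimator multiplies this error by $n/\delta$.

The answer depends on the feasible set; see Table~\ref{tab}. On the $\ell_1$ ball and the nuclear norm ball, polynomially many rounds suffice to match, up to a constant, the worst-case regret that sparse plays would incur even if the losses were known. On the simplex and the spectrahedron, which are faces of these two balls, the learner can do no better, up to a constant, than to discretize the set and ignore convexity. Even the $O(T^{3/4})$ rate of \cite{GK20} against rank-one comparators is impossible on the $d\times d$ spectrahedron with plays of rank at most $d-9$.

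\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.4}
\caption{Minimax regret with $k$-sparse plays. The last column is the horizon needed for regret $\epsilon T$, for small $\epsilon$ and $k\ge C/\epsilon^2$. All rows but the first are for bandit feedback.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
FEASIBLE SET & $\E[\text{regret}]$ & HORIZON\\\hline
Any set, subgradient feedback (Lemma~\ref{lem:bench}) & $O(T/\sqrt k+\sqrt T)$ & $O(\epsilon^{-2})$\\\hline
$\ell_1$ ball (Thm.~\ref{thm:poly}) & $O(T/\sqrt k)+\tilde O((kn)^{1/4}T^{3/4})$ & $\tilde O(n\epsilon^{-6})$\\\hline
Nuclear norm ball (Thm.~\ref{thm:nuc}) & $O(T/\sqrt k)+\tilde O((kd^3)^{1/4}T^{3/4})$ & $\tilde O(d^3\epsilon^{-6})$\\\hline
Simplex, $k\le\sqrt n$, $T\ge n$ (Thm.~\ref{thm:simplex}) & $\Theta(T/\sqrt k+T\sqrt{\ln n/\ln T})$ & $n^{\Theta(1/\epsilon^2)}$\\\hline
Spectrahedron, $k\le d/2$, $T\ge e^d$ (Thm.~\ref{thm:spec}) & $\Theta(T/\sqrt k+T\sqrt{d/\ln T})$ & $e^{\Theta(d/\epsilon^2)}$\\\hline
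\end{tabular}
\end{table}

Our algorithms are useful in high dimension even when sparsity is not required. Optimizing over $k$ gives regret $\tilde O(n^{1/6}T^{5/6})$ on the $\ell_1$ ball and $\tilde O(d^{1/2}T^{5/6})$ on the nuclear norm ball. Up to logarithms, these bounds are nontrivial from $T\approx n$ and $T\approx d^3$. On the same sets, the better of the bound of \cite{GK20} and the $\tilde O(n^{3/2}\sqrt T)$ bound of \cite{BJLR26}, the best general bound we know of, requires $T\gtrsim n^3$ and $T\gtrsim d^5$.

The main idea concerns the sign of a bias. Moving toward an extreme point changes a convex loss by at least its linear prediction. Such a probe is therefore pessimistic, and good extreme points can stay invisible. For example, if $f(x)=-\min\{x_1,x_2\}$ and $x_1=x_2=0$, then adding $e_1$ or $e_2$ alone reveals nothing. \emph{Subtracting} either of them raises the loss and exposes it. In general, probing by subtraction gives optimistic estimates, and their bias, averaged under the sampling distribution, is only $O(1/\sqrt k)$. We show that this suffices for a regret bound, with no smoothing over a ball.

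\subsection{Additional Related Work}

\textbf{Projection-free methods:} the tradeoff between sparsity and accuracy for a known objective is classical \cite{Pisier81,Clarkson10,Jaggi13}. Recent lower bounds show that $T^{3/4}$ is the optimal dimension-free regret with $O(T)$ linear optimization steps \cite{Aggarwal26,Weibel26}. Those results limit access to the feasible set. Our lower bounds hold when the set is known and computation is free.

\textbf{Bandit convex optimization:} the $\tilde O(\sqrt T)$ algorithms of \cite{Fokkema24,BJLR26} explore with full-dimensional Gaussians. In high dimension, \cite{Wang18} exploit sparsity of the \emph{loss}, and \cite{Gasnikov17} reduce the dimension dependence by mirror descent, with dense queries that may leave the feasible set. For \emph{linear} losses, playing a random extreme point costs nothing in expectation. The closest work to our matrix algorithm is of this kind: Kot{\l}owski and Neu \cite{KN19} obtain $\tilde O(d^{3/2}\sqrt T)$ regret on the spectrahedron with rank-one plays. Theorem~\ref{thm:spec} shows that their result has no analogue for Lipschitz convex losses.

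We borrow the log-determinant update from \cite{KN19}, whose dense-sampling estimator also resembles ours. The rescaling that makes Gaussian samples feasible is adapted from \cite{Fokkema24}, and the variance argument for blocks is from \cite{GK20}. Both of our estimators are score-function estimators \cite{Williams92}. To our knowledge, the subtraction scheme, its analysis and the lower-bound instances are new.

\section{PRELIMINARIES}

\subsection{Bandit Convex Optimization And Assumptions}

Let $\K$ be a known compact convex subset of the unit ball of a Euclidean space. A loss $f$ is \emph{admissible} if it is convex on the whole space, $|f|\le1$ on $\K$, and its subgradients at points of $\K$ have norm at most $1$. Other bounds reduce to these by scaling. An oblivious adversary fixes admissible losses $f_1,\dots,f_T$, where $T\ge2$ is known. In round $t$ the learner plays $y_t\in\K$ and observes only $f_t(y_t)$. Its expected regret is
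\[
\E[\mathcal R_T]=\sum_{t=1}^T\E[f_t(y_t)]-\min_{x\in\K}\sum_{t=1}^Tf_t(x).
\]

\subsection{Additional Notation And Definitions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_*$ for the nuclear norm. Our four main examples are
\begin{align*}
\mathcal B_1^n&=\{x\in\reals^n:\|x\|_1\le1\},&\Delta_n&=\{x\in\reals^n:x\ge0,\ \|x\|_1=1\},\\
\Nuc_d&=\{X\in\reals^{d\times d}:\|X\|_*\le1\},&\Sp_d&=\{X\in\reals^{d\times d}:X\succeq0,\ \tr X=1\}.
\end{align*}

\begin{definition}
A point of a polytope is \emph{$k$-sparse} if it is a convex combination of at most $k$ vertices. A point of $\Nuc_d$ or $\Sp_d$ is \emph{$k$-sparse} if it has rank at most $k$. We denote by $\MR_T(\K,k)$ the minimax expected regret over randomized learners all of whose plays are $k$-sparse.
\end{definition}

A matrix of rank $k$ is a convex combination of $k$ extreme points in $\Sp_d$, and of at most $k+1$ in $\Nuc_d$, so the two notions essentially agree.

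\subsection{Basic Algorithmic Ingredients}

\subsubsection{Sparsification By Sampling}

\begin{lemma}[Maurey, see \cite{Pisier81}]\label{lem:maurey}
If $y$ is the average of $k$ independent random extreme points of $\K$, each with mean $x$, then $\E\|y-x\|^2\le1/k$. In particular, every $x\in\K$ is within distance $1/\sqrt k$ of a $k$-sparse point.
\end{lemma}

The next two standard facts identify $T/\sqrt k$ as the benchmark.

\begin{lemma}\label{lem:bench}
(i) If a subgradient of $f_t$ at $y_t$ is observed, then $k$-sparse plays can achieve expected regret $2\sqrt T+T/\sqrt k$. (ii) On each of the four sets above, with $k\le n/2$ or $k\le d/2$ respectively, there is a fixed admissible loss on which any sequence of $k$-sparse plays has regret at least $T/(2\sqrt k)$.
\end{lemma}

\begin{proof}
(i) Run online gradient descent \cite{Zinkevich03} on the observed subgradients $g_t$, and obtain $y_t$ from its iterate $x_t$ by Lemma~\ref{lem:maurey}. Then sum $f_t(y_t)-f_t(x)\le\ip{g_t}{x_t-x}+\|y_t-x_t\|$ over $t$.

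(ii) Take $f(x)=\|x-u\|-1$, where $u$ is a vector, or a diagonal matrix, with $2k$ entries equal to $1/(2k)$ and all others zero. Every $k$-sparse point is at distance at least $\sqrt k/(2k)$ from $u$. For matrices this is the Eckart--Young theorem.
\end{proof}

\subsubsection{Online Mirror Descent}

\begin{lemma}[Exponential weights, see \cite{Auer02,HazanBook}]\label{lem:hedge}
Let $p_1\in\Delta_N$ be uniform and $p_{t+1}(i)\propto p_t(i)e^{-\eta\ell_t(i)}$, where $\eta\ell_t(i)\ge-1$ for all $t,i$. Then for all $\lambda\in\Delta_N$,
\[
\sum_t\ip{\ell_t}{p_t-\lambda}\le\frac{\ln N}{\eta}+\eta\sum_t\sum_ip_t(i)\ell_t(i)^2 .
\]
\end{lemma}

For positive definite $m\times m$ matrices, let $D(U,W)=\tr(W^{-1}U)-\ln\det(W^{-1}U)-m$.

\begin{lemma}[cf.\ \cite{KN19}]\label{lem:logdet}
Let $W_1=I/m$ and $W_{j+1}=\argmin_{W\in\Sp_m}\{\eta\ip{L_j}{W}+D(W,W_j)\}$, with $L_j$ symmetric. Suppose that $H_j:=W_j^{1/2}L_jW_j^{1/2}$ satisfies $\eta H_j\succeq-I/2$ for all $j$. Then for every positive definite $U\in\Sp_m$,
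\[
\sum_j\ip{L_j}{W_j-U}\le\frac{-\ln\det(mU)}{\eta}+\eta\sum_j\|H_j\|^2 .
\]
\end{lemma}

\begin{proof}
The optimality condition for $W_{j+1}$ gives
\[
\eta\ip{L_j}{W_{j+1}-U}\le D(U,W_j)-D(U,W_{j+1})-D(W_{j+1},W_j).
\]
With $V=W_j^{-1/2}W_{j+1}W_j^{-1/2}$ we also have
\begin{align*}
\eta\ip{L_j}{W_j-W_{j+1}}-D(W_{j+1},W_j)&=\eta\tr H_j-\ip{I+\eta H_j}{V}+\ln\det V+m\\
&\le\eta\tr H_j-\ln\det(I+\eta H_j)\le\eta^2\|H_j\|^2 .
\end{align*}
Here we maximized over $V\succ0$ and then used $z-\ln(1+z)\le z^2$ for $z\ge-1/2$. Add the two bounds, sum over $j$, and note that $D(U,W_1)=-\ln\det(mU)$.
\end{proof}

\section{ALGORITHMS AND ANALYSIS}

Throughout this section $k=2q$ is even. Algorithm~\ref{alg:poly} applies to any polytope with $\K=-\K$. It draws two independent averages of $q$ vertices from the same distribution, and plays the first minus a small multiple of the second. Only the subtracted vertices are reweighted: the larger the observed loss, the more they are favored. With a binary tree over unnormalized weights, sampling and updating take $O(k\log N)$ time per round.

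\begin{algorithm}[ht]
\KwData{vertices $v_1,\dots,v_N$ of $\K=-\K$, sparsity $k=2q$, parameters $\alpha\in(0,1]$, $\eta>0$}
$p_1\gets$ uniform distribution on $[N]$\;
\For{$t=1,\dots,T$}{
draw $I_1,\dots,I_q,J_1,\dots,J_q$ independently from $p_t$\;
$x_t\gets\frac1q\sum_lv_{I_l}$, \quad $b_t\gets\frac1q\sum_lv_{J_l}$, \quad $c_t(i)\gets|\{l:J_l=i\}|$\;
play $y_t\gets(1-\alpha)x_t-\alpha b_t$ and observe $f_t(y_t)$\;
$\hat\ell_t(i)\gets\frac{1-f_t(y_t)}{\alpha}\big(\frac{c_t(i)}{p_t(i)}-q\big)$ for $i\in[N]$\;
$p_{t+1}(i)\propto p_t(i)\exp(-\eta\hat\ell_t(i))$\;
}
\caption{Exploration by Subtraction for Symmetric Polytopes}\label{alg:poly}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Let $\K=-\K$ be a polytope with $N$ vertices, in any dimension, and let $T\ge qN\ln N$. With $\alpha=(qN\ln N/T)^{1/4}$ and $\eta=\frac\alpha2\sqrt{\ln N/(qNT)}$, Algorithm~\ref{alg:poly} plays only $k$-sparse points of $\K$, and
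\[
\E[\mathcal R_T]\le\frac{2T}{\sqrt k}+6\,(kN\ln N)^{1/4}\,T^{3/4}.
\]
In particular, $\MR_T(\mathcal B_1^n,k)=\Theta(T/\sqrt k)$ whenever $k\le n/2$ and $T\ge k^3n\ln(2n)$.
\end{theorem}

The extreme points of $\Nuc_d$ have no net of subexponential size, so Theorem~\ref{thm:poly} is of little use there. We replace the distribution over vertices by a Gaussian whose covariance is learned. Let $m=2d$. For a symmetric $m\times m$ matrix $W$, let $A(W)$ be twice its upper right $d\times d$ block. For $w=(a,b)$ we have $A(ww^\top)=2ab^\top$, which has rank at most one and nuclear norm at most $\|w\|^2$. Every extreme point of $\Nuc_d$ arises in this way from a unit vector $w$. Hence
\begin{equation}\label{eq:lift}
\|A(W)\|\le\|A(W)\|_*\le\tr W\quad\text{for }W\succeq0,\qquad A(\Sp_m)=\Nuc_d,\qquad A(I)=0 .
\end{equation}
As in \cite{GK20}, Algorithm~\ref{alg:nuc} keeps its iterate fixed within a block and draws fresh samples in every round. Its update has the form $W_{j+1}=(W_j^{-1}+\eta L_j+\beta I)^{-1}$, with the scalar $\beta$ chosen to make the trace one. Counting this update as $O(d^3)$ operations, the amortized cost is $O(kd^2)$ per round.

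\begin{algorithm}[ht]
\KwData{$m=2d$, rank $k=2q$, parameters $\alpha\in(0,1]$, $\eta>0$}
split $[T]$ into consecutive blocks of length $m$ (the last may be shorter); \ $W_1\gets I/m$\;
\For{each block $j$}{
\For{each round $t$ of block $j$}{
draw $e_1,\dots,e_q$ independently from an orthonormal eigenbasis of $W_j$, with the eigenvalues as probabilities; \ $X_t\gets A\big(\frac1q\sum_le_le_l^\top\big)$\;
draw $\xi_1,\dots,\xi_q\sim N(0,I_m)$; \ $Z_t\gets\frac1q\sum_l\xi_l\xi_l^\top$; \ $S_t\gets W_j^{1/2}Z_tW_j^{1/2}$\;
play $Y_t\gets\big(X_t-\alpha A(S_t)\big)/(1+\alpha\tr S_t)$ and observe $f_t(Y_t)$\;
$\psi_t\gets\min\{(1+\alpha\tr S_t)(1-f_t(Y_t)),\,4\}$\;
define $\hat L_t:=\frac{q\psi_t}{2\alpha}W_j^{-1/2}(Z_t-I)W_j^{-1/2}$\;
}
$L_j\gets\sum_{t\text{ in block }j}\hat L_t$, computed from $\sum_t\psi_t(Z_t-I)$\;
$W_{j+1}\gets\argmin_{W\in\Sp_m}\{\eta\ip{L_j}{W}+D(W,W_j)\}$\;
}
\caption{Block Exploration by Subtraction for the Nuclear Norm Ball}\label{alg:nuc}
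\end{algorithm}

\begin{theorem}\label{thm:nuc}
Let $T\ge qm^3\ln T$. With $\alpha=(qm^3\ln T/T)^{1/4}$ and $\eta=\frac\alpha4\sqrt{\ln T/(qmT)}$, Algorithm~\ref{alg:nuc} plays only matrices in $\Nuc_d$ of rank at most $k$, and
\[
\E[\mathcal R_T]\le\frac{9T}{\sqrt k}+15\,(kd^3\ln T)^{1/4}\,T^{3/4}+1.
\]
In particular, $\MR_T(\Nuc_d,k)=\Theta(T/\sqrt k)$ whenever $k\le d/2$ and $T\ge k^3d^3\ln T$.
\end{theorem}

We do not know whether the powers $k^3$ and $d^3$ in these horizons are optimal.

\subsection{Analysis}

The first lemma is the key step. It shows that the estimated linear regret dominates the true regret, up to an error that does not depend on the dimension.

\begin{lemma}\label{lem:keypoly}
Let $\lambda\in\Delta_N$ and $u=\sum_i\lambda_iv_i$. In every round of Algorithm~\ref{alg:poly}, conditionally on the past,
\[
\E[f_t(y_t)]-f_t(u)\le\E\ip{\hat\ell_t}{p_t-\lambda}+\frac2{\sqrt k}+2\alpha .
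\]
\end{lemma}

\begin{proof}
We drop the index $t$. Let $g$ be the subgradient of $f$ at $y$ of least norm. Let $y^{(i)}=y-\frac\alpha q(v_i-v_{J_1})$ be the point obtained by replacing $J_1$ with $i$. Since $y$ is a symmetric function of the i.i.d.\ indices $J_1,\dots,J_q$,
\[
\E[(1-f(y))\,c(i)]=q\,p(i)\,\E[1-f(y^{(i)})]\qquad\text{and}\qquad\E\ip{g}{v_{J_1}}=\E\ip{g}{b}.
\]
Together with convexity, these identities give
\[
\E[\hat\ell(i)]=\frac q\alpha\,\E[f(y)-f(y^{(i)})]\le\frac q\alpha\,\E\ip{g}{y-y^{(i)}}=\E\ip{g}{v_i-b}.
\]
Averaging with the weights $\lambda_i$ and using convexity again,
\[
\E\ip{\hat\ell}{\lambda}\le\E\ip{g}{u-y}+\E\ip{g}{y-b}\le f(u)-\E[f(y)]+\E\|y-b\| .
\]
Now $y-b=(1-\alpha)(x-b)-2\alpha b$. The points $x$ and $b$ are independent with equal means, so Lemma~\ref{lem:maurey} gives $\E\|x-b\|^2\le2/q=4/k$. Thus $\E\|y-b\|\le2/\sqrt k+2\alpha$. Finally, $\ip{\hat\ell}{p}=0$ because $\sum_ic(i)=q$.
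\end{proof}

In the matrix case we do not replace one sample. Instead, we mix every sample with a small independent Gaussian whose covariance is the comparator.

\begin{lemma}\label{lem:keynuc}
Let $U\in\Sp_m$. In every round $t$ of block $j$ of Algorithm~\ref{alg:nuc}, conditionally on the earlier blocks,
\[
\E[f_t(Y_t)]-f_t(A(U))\le\E\ip{\hat L_t}{W_j-U}+\frac9{\sqrt k}+4\alpha .
\]
\end{lemma}

\begin{proof}
We drop the indices $t,j$. For $S'\succeq0$ define
\[
\pi(S')=1+\alpha\tr S',\quad Y(S')=\frac{X-\alpha A(S')}{\pi(S')},\quad h(S')=\pi(S')\big(1-f(Y(S'))\big),\quad\psi(S')=\min\{h(S'),4\}.
\]
By \eqref{eq:lift} we have $Y(S')\in\Nuc_d$, so $0\le\psi\le4$. Let $G$ be the subgradient of least norm at $Y=Y(S)$, and let $c=1-f(Y)+\ip GY$, so that $|c|\le3$. The subgradient inequality gives
\[
h(S')\le\pi(S')\,c-\ip{G}{X-\alpha A(S')},
\]
with equality at $S'=S$. Let $\chi$ be the indicator of $h(S)\le4$. Then for all $S'\succeq0$,
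\begin{equation}\label{eq:super}
\psi(S')-\psi(S)\le\alpha\chi\big(c\tr(S'-S)+\ip{G}{A(S'-S)}\big).
\end{equation}
For $\chi=1$ this follows from the previous display. For $\chi=0$ it holds because $\psi(S)=4$.

Write $S=\frac1q\sum_lw_lw_l^\top$, where $w_l=W^{1/2}\xi_l$. Draw $z_1,\dots,z_q\sim N(0,U)$ independently of everything else. For $\tau\in[0,1)$ let $w_l^\tau=\sqrt{1-\tau}\,w_l+\sqrt\tau\,z_l$ and $S^\tau=\frac1q\sum_lw_l^\tau(w_l^\tau)^\top$. We study $\Psi(\tau):=\E[\psi(S^\tau)]$ at $\tau=0$ in two ways.

First, the $w_l^\tau$ are i.i.d.\ $N(0,W+\tau(U-W))$ and independent of $X$. The gradient of the joint log-density of $w_1,\dots,w_q$ with respect to the covariance is
\[
\tfrac q2W^{-1}(S-W)W^{-1}=\tfrac q2W^{-1/2}(Z-I)W^{-1/2}.
\]
As $\psi$ is bounded and $W\succ0$, we may differentiate under the integral, and $\Psi'(0)=\alpha\,\E\ip{\hat L}{U-W}$.

Second, $\E[S^\tau-S\mid X,w_1,\dots,w_q]=\tau(U-S)$. Take expectations in \eqref{eq:super} with $S'=S^\tau$, divide by $\alpha\tau$, and let $\tau\to0$. This gives
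\begin{align*}
\E\ip{\hat L}{U-W}&\le\E\big[\chi\big(c(1-\tr S)+\ip{G}{A(U)-A(S)}\big)\big]\\
&\le3\,\E|1-\tr S|+\E\big[\chi\big(f(A(U))-f(Y)\big)\big]+\E\|Y-A(S)\|\\
&\le f(A(U))-\E[f(Y)]+3\,\E|1-\tr S|+2\Pr[\chi=0]+\E\|Y-X\|+\E\|X-A(S)\| .
\end{align*}
It remains to bound the last four terms.
\begin{itemize}
\item $\tr S$ has mean $1$ and variance $2\|W\|^2/q\le2/q$, so $\E|1-\tr S|\le2/\sqrt k$.
\item $\chi=0$ implies $\alpha\tr S>1$, so $\Pr[\chi=0]\le\alpha$ by Markov's inequality.
\item $\|Y-X\|=\alpha\|A(S)+(\tr S)X\|/\pi(S)\le2\alpha\tr S$, so $\E\|Y-X\|\le2\alpha$.
\item $X$ and $A(S)$ are independent averages of $q$ i.i.d.\ terms, both with mean $A(W)$. Hence $\E\|X-A(S)\|^2\le(1+\E\|w_1\|^4)/q\le4/q=8/k$.
\end{itemize}
Their total contribution is at most $(6+\sqrt8)/\sqrt k+4\alpha\le9/\sqrt k+4\alpha$.
\end{proof}

Next we bound the second moment of a block, following Lemma~5 of \cite{GK20}.

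\begin{lemma}\label{lem:block}
If block $j$ has length $b\le m$, then $H_j=W_j^{1/2}L_jW_j^{1/2}$ satisfies $H_j\succeq-\frac{2qm}\alpha I$ and $\E\|H_j\|^2\le8qm^2b/\alpha^2$.
\end{lemma}

\begin{proof}
We have $H_j=\frac q{2\alpha}\sum_tM_t$, where $M_t=\psi_t(Z_t-I)\succeq-4I$. This gives the first claim. Condition on the earlier blocks. The $M_t$ are then independent, since the adversary is oblivious. Gaussian moments give $\E\|Z_t-I\|^2=m(m+1)/q$, and $\E\ip{B}{Z_t-I}^2=2\|B\|^2/q$ for symmetric $B$. As $0\le\psi_t\le4$, it follows that $\E\|M_t\|^2\le16m(m+1)/q$ and $\|\E M_t\|^2\le32/q$. Therefore
\[
\E\Big\|\sum_tM_t\Big\|^2\le\frac{16b\,m(m+1)+32b(b-1)}q\le\frac{16b(m^2+3m-2)}q\le\frac{32bm^2}q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Each $-v_{J_l}$ is a vertex, so $y_t$ is a convex combination of at most $2q$ vertices. We have $\eta\hat\ell_t(i)\ge-2\eta q/\alpha=-\sqrt{q\ln N/(NT)}\ge-1$. Conditionally on the past, $c_t(i)$ is binomial with mean $qp_t(i)$, so
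\[
\sum_ip_t(i)\,\E[\hat\ell_t(i)^2]\le\frac4{\alpha^2}\sum_i\frac{\operatorname{Var}c_t(i)}{p_t(i)}\le\frac{4qN}{\alpha^2}.
\]
Apply Lemmas~\ref{lem:hedge} and~\ref{lem:keypoly}, with $\lambda$ representing the best point in hindsight:
\[
\E[\mathcal R_T]\le\frac{2T}{\sqrt k}+2\alpha T+\frac{\ln N}\eta+\frac{4\eta qNT}{\alpha^2}=\frac{2T}{\sqrt k}+6\alpha T .
\]
The last claim follows by taking $N=2n$ and using Lemma~\ref{lem:bench}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}]
By \eqref{eq:lift} we have $Y_t\in\Nuc_d$, and $Y_t$ is a sum of $2q$ matrices of rank at most one. Let $U^*\in\Sp_m$ be such that $A(U^*)$ is the best point in hindsight, and set $U=(1-\frac1T)U^*+\frac1{mT}I$. Then $\|A(U)-A(U^*)\|\le1/T$ and $-\ln\det(mU)\le m\ln T$. By Lemma~\ref{lem:block}, $\eta H_j\succeq-\frac12\sqrt{qm\ln T/T}\,I\succeq-I/2$. Lemmas~\ref{lem:logdet}, \ref{lem:keynuc} and~\ref{lem:block} now give
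\[
\E[\mathcal R_T]\le1+\frac{9T}{\sqrt k}+4\alpha T+\frac{m\ln T}\eta+\frac{8\eta qm^2T}{\alpha^2}=1+\frac{9T}{\sqrt k}+10\alpha T .
\]
Since $qm^3=4kd^3$ and $10\sqrt2<15$, this is the stated bound. The last claim follows with Lemma~\ref{lem:bench}(ii).
\end{proof}

\section{LOWER BOUNDS}

Algorithm~\ref{alg:poly} uses symmetry only to keep its plays feasible. If the losses were admissible on $\mathcal B_1^n$ and negative entries of total mass $\alpha$ were tolerated, it would work equally well on the simplex. Exact feasibility changes the problem completely. Each lower bound below uses a single loss, repeated in every round and observed without noise.

\begin{theorem}\label{thm:simplex}
For $1\le k\le n/8$,
\[
\MR_T(\Delta_n,k)\ge\frac T4\left\lceil\frac{\ln(2T)}{\ln(n/(4k))}\right\rceil^{-1/2}.
\]
If in addition $k\le\sqrt n$, then $\MR_T(\Delta_n,k)=\Theta\big(T/\sqrt k+T\min\{1,\sqrt{\ln n/\ln T}\}\big)$.
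\end{theorem}

\begin{theorem}\label{thm:spec}
For $1\le k\le d/2$,
\[
\MR_T(\Sp_d,k)=\Theta\big(T/\sqrt k+T\min\{1,\sqrt{d/\ln T}\}\big).
\]
Moreover, for any $1\le k<d$, every learner whose plays have rank at most $k$ suffers expected regret at least $\frac{d-k}{2ed}\,(2T)^{-2/(d-k)}\,T$ on some admissible loss that has a rank-one minimizer.
\end{theorem}

For $k=d-9$ the last bound is $\Omega(T^{7/9}/d)$, which rules out a $T^{3/4}$ rate.

Unlike the method of \cite{GK20}, our algorithms use the explicit structure of $\K$. The final theorem shows that no method for general sets, even symmetric ones, can have a horizon polynomial in the dimension. It also shows that the horizon in Theorem~\ref{thm:poly} must be linear in $N$ for fixed $k$.

\begin{theorem}\label{thm:sym}
For every $k\ge1$ and even $N\ge4$ there is a polytope $\K=-\K$ with $N$ vertices, in dimension $O(k^2\ln N)$, such that $\MR_T(\K,k)\ge T/8$ for all $T\le N/(4k)$.
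\end{theorem}

\subsection{Analysis}

All three lower bounds use the following standard indistinguishability argument (cf.\ \cite{NY83}).

\begin{lemma}\label{lem:hide}
Let $f$ be a random admissible loss with $\min_\K f\le-\gamma$. Let $h$ be a fixed nonnegative function such that $\Pr[f(y)\ne h(y)]\le1/(2T)$ for every $k$-sparse $y$. Then every learner with $k$-sparse plays has expected regret at least $\gamma T/2$ on $f_1=\dots=f_T=f$, for some realization of $f$.
\end{lemma}

\begin{proof}
Fix the learner's random seed, and let $y_1,\dots,y_T$ be its plays when the feedback is given by $h$. These points do not depend on $f$. With probability at least $1/2$ we have $f(y_t)=h(y_t)$ for all $t$. In that event the run on $f$ produces the same plays, by induction on $t$, and its regret is at least $\gamma T$. Otherwise the regret is still nonnegative, because the loss is fixed. Now average over the seed.
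\end{proof}

For the spectrahedron we need a tail bound. We write $\Pi_E$ for the orthogonal projector onto a subspace $E$.

\begin{lemma}\label{lem:tail}
Let $P$ be an orthogonal projector of rank $r$ in $\reals^d$, and let $E$ be a uniformly random $s$-dimensional subspace. For $\rho\in(0,1]$,
\[
\Pr\big[\ip{P}{\Pi_E}<\rho sr/d\big]\le(\rho e^{1-\rho})^{sr/2}.
\]
\end{lemma}

\begin{proof}
Let $E$ be the column space of a standard Gaussian $d\times s$ matrix $\Gamma$. In the polar decomposition $\Gamma=Q(\Gamma^\top\Gamma)^{1/2}$ the two factors are independent, and $\E[\Gamma^\top\Gamma]=dI$. Thus $\E[\Gamma\Gamma^\top\mid Q]=d\,\Pi_E$. By Jensen's inequality, for $\lambda\ge0$,
\[
\E\,e^{-\lambda d\ip{P}{\Pi_E}}\le\E\,e^{-\lambda\|P\Gamma\|^2}=(1+2\lambda)^{-sr/2}.
\]
Apply Markov's inequality with $\lambda=(1-\rho)/(2\rho)$.
\end{proof}

The matching upper bounds come from discretization.

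\begin{lemma}\label{lem:net}
Let $w\ge1$ satisfy $\E\max_{x\in\K}\ip{\xi}{x}\le w$, where $\xi$ is a standard Gaussian. Then $\MR_T(\K,k)=O\big(T/\sqrt k+T\min\{1,w/\sqrt{\ln T}\}\big)$.
\end{lemma}

\begin{proof}
Sudakov's inequality \cite{Vershynin18} states that $\K$ has an $\epsilon$-net of size $N\le\exp(Cw^2/\epsilon^2)$, for an absolute constant $C$. Take $\epsilon=w\sqrt{2C/\ln T}$, so that $N\le\sqrt T$. Replace each net point by a $k$-sparse point within distance $1/\sqrt k$ (Lemma~\ref{lem:maurey}), and run Exp3 \cite{Auer02} on these points. Its regret against the best of them is $O(\sqrt{NT\ln N})=O(T/\sqrt{\ln T})$. The discretization adds $(\epsilon+1/\sqrt k)T$. Finally, the regret never exceeds $2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
Let $s=\lceil\ln(2T)/\ln(n/(4k))\rceil$. If $2s>n$, then $s>k$ and Lemma~\ref{lem:bench}(ii) gives the first claim. Otherwise let $S\subseteq[n]$ be a uniformly random set of size $2s$, and define
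\[
f(x)=-\frac1{\sqrt s}\,\min_{I\subseteq S,\ |I|=s}\ \sum_{i\in I}x_i .
\]
This is a maximum of linear functions of norm one, so it is admissible. It equals $-1/(2\sqrt s)$ at the uniform distribution on $S$. A $k$-sparse point $y\in\Delta_n$ has $f(y)=0$ unless its support contains more than $s$ elements of $S$. That event has probability at most
\[
\binom{2s}{s}(k/n)^s\le(4k/n)^s\le\frac1{2T}.
\]
Lemma~\ref{lem:hide} with $h=0$ gives the first claim.

If also $k\le\sqrt n$, then $\ln(n/(4k))\ge\frac13\ln(n/k)\ge\frac16\ln n$. The first claim and Lemma~\ref{lem:bench}(ii) then give the lower bound in the second. Lemma~\ref{lem:net} with $w=\sqrt{2\ln n}$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Let $r=d-k$, $1\le s\le d$, $\rho\in(0,1]$ and $\theta=\rho r/d$. Draw an $s$-dimensional subspace $E$ uniformly at random. Let $\mathcal P$ be the set of orthogonal projectors $\Pi$ of rank at most $s$ with $\ip{\Pi}{\Pi_E}\ge\theta s$. This set is compact and contains $\Pi_E$. Define
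\[
f(X)=-\frac1{\sqrt s}\,\min\Big\{\theta,\ \min_{\Pi\in\mathcal P}\ip{\Pi}{X}\Big\}.
\]
Since $\|\Pi\|\le\sqrt s$, this loss is admissible. On $\Sp_d$ it takes values in $[-\theta/\sqrt s,0]$, and the rank-$s$ matrix $\Pi_E/s$ attains the value $-\theta/\sqrt s$.

Fix $Y\in\Sp_d$ of rank at most $k$. Let $P$ project onto a fixed $r$-dimensional subspace of $\ker Y$, and let $F=PE$. Then $\dim F\le s$ and $\ip{\Pi_F}{Y}=0$. For $v\in E$ we have $\Pi_Fv=\Pi_FPv=Pv$, so $\ip{\Pi_F}{\Pi_E}=\ip{P}{\Pi_E}$. Hence, whenever $\ip{P}{\Pi_E}\ge\theta s$, we get $\Pi_F\in\mathcal P$ and $f(Y)=0$. By Lemma~\ref{lem:tail} and Lemma~\ref{lem:hide} with $h=0$, for every learner some realization of $f$ gives
\begin{equation}\label{eq:speclb}
\E[\mathcal R_T]\ge\frac{\rho r}{2d\sqrt s}\,T\qquad\text{provided that}\qquad(\rho e^{1-\rho})^{sr/2}\le\frac1{2T}.
\end{equation}
Taking $s=1$ and $\rho=e^{-1}(2T)^{-2/r}$ proves the second claim.

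For the first claim, let $k\le d/2$, $\rho=1/2$ and $s=\lceil21\ln(2T)/d\rceil$. If $s\le d$, then
\[
(\rho e^{1-\rho})^{sr/2}\le(\sqrt e/2)^{sd/4}\le e^{-sd/21}\le\frac1{2T},
\]
and \eqref{eq:speclb} gives regret at least $T/(8\sqrt s)$. If $s>d$, the same bound follows from Lemma~\ref{lem:bench}(ii). That lemma also supplies the term $T/\sqrt k$. The upper bound is Lemma~\ref{lem:net} with $w=2\sqrt d$, which bounds the expected spectral norm of a standard Gaussian $d\times d$ matrix \cite{Vershynin18}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Let $M=N/2$, $\mu=1/(4k)$ and $n=\lceil64k^2\ln M\rceil$. For independent uniform $a,a'\in\{\pm n^{-1/2}\}^n$, Hoeffding's inequality gives $\Pr[|\ip{a}{a'}|>\mu]\le2e^{-n\mu^2/2}\le2/M^2$. So there are unit vectors $a_1,\dots,a_M$ with $|\ip{a_i}{a_{i'}}|\le\mu$ for all $i\ne i'$. Let $\K=\operatorname{conv}\{\pm a_i\}$. Draw $J\in[M]$ uniformly, and define
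\[
f(x)=\max_{g\in\mathcal G}\ip gx,\qquad\mathcal G=\big\{g:\ \|g\|\le1,\ \ip{g}{a_J}=-\tfrac14,\ |\ip{g}{a_i}|\le\mu\text{ for all }i\ne J\big\}.
\]
The set $\mathcal G$ contains $-a_J/4$. Hence $f$ is admissible and $f(a_J)=-1/4$.

For each $k$-sparse $y$ fix a representation $y=\sum_{i\in S}c_ia_i$ with $|S|\le k$, and set $h(y)=\mu\|c\|_1$. Suppose that $J\notin S$. Then $f(y)\le h(y)$, and we prove equality with a dual certificate of the kind used in sparse recovery \cite{Fuchs04}. In each column of the Gram matrix of $\{a_i\}_{i\in S\cup\{J\}}$, the off-diagonal entries have absolute sum at most $k\mu=1/4$. So there is a vector $g=\sum_{i\in S\cup\{J\}}\beta_ia_i$ with
\[
\ip{g}{a_J}=-\tfrac14,\qquad\ip{g}{a_i}=\mu\operatorname{sign}(c_i)\ \ (i\in S),\qquad\|\beta\|_1\le\tfrac43\big(\tfrac14+k\mu\big)\le1 .
\]
It follows that $\|g\|\le1$ and that $|\ip{g}{a_i}|\le\mu$ for $i\notin S\cup\{J\}$. Thus $g\in\mathcal G$ and $f(y)=h(y)$. Since $\Pr[J\in S]\le2k/N\le1/(2T)$, Lemma~\ref{lem:hide} with $\gamma=1/4$ completes the proof.
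\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aggarwal26} V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem{Auer02} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem{BJLR26} A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{Chen19} L. Chen, M. Zhang, and A. Karbasi. Projection-free bandit convex optimization. \emph{AISTATS}, 2019.
\bibitem{Clarkson10} K. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. \emph{ACM Transactions on Algorithms}, 2010.
\bibitem{Flaxman05} A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
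\bibitem{Fokkema24} H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. \emph{COLT}, 2024.
\bibitem{Fuchs04} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. \emph{IEEE Transactions on Information Theory}, 2004.
\bibitem{GK20} D. Garber and B. Kretzu. Improved regret bounds for projection-free bandit convex optimization. \emph{AISTATS}, 2020. arXiv:1910.03374.
\bibitem{Gasnikov17} A. Gasnikov, E. Krymova, A. Lagunovskaya, I. Usmanova, and F. Fedorenko. Stochastic online optimization. Single-point and multi-point non-linear multi-armed bandits. Convex and strongly-convex case. \emph{Automation and Remote Control}, 2017.
\bibitem{HazanBook} E. Hazan. Introduction to online convex optimization. arXiv:1909.05207.
\bibitem{Hazan12} E. Hazan and S. Kale. Projection-free online learning. \emph{ICML}, 2012.
\bibitem{Jaggi13} M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
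\bibitem{KN19} W. Kot{\l}owski and G. Neu. Bandit principal component analysis. \emph{COLT}, 2019.
\bibitem{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Pisier81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Vershynin18} R. Vershynin. \emph{High-Dimensional Probability}, Chapter 7. Cambridge University Press, 2018.
\bibitem{Wang18} Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. \emph{AISTATS}, 2018.
\bibitem{Weibel26} J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem{Williams92} R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 1992.
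\bibitem{Zinkevich03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
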